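# The price of selecting Lagrangian cuts in multistage stochastic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

For multistage stochastic mixed-integer linear programs with $d$ binary state variables and $T$ stages, we compare cut selection rules with the best possible choice of cuts. We construct instances with $T=O(d)$ on which one Lagrangian cut per stage closes the gap. Yet every method that accesses the nodal problems through an optimization oracle and derives affine cuts stage by stage needs $2^{d/2-O(\log d)}$ oracle calls or cuts to obtain any positive bound. Even with the full data, it is $\Sigma_2^p$-hard to distinguish instances that need one cut per stage from instances that need $2^{d-d^{\beta}}$, for any fixed $\beta\in(0,1)$. For $3\le T\le d/\log^5 d$ we prove the oracle lower bound $\exp(\Omega(\sqrt{dT/\log d}))$. These instances have costs of size up to $2^Td$.

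Conversely, we give a randomized rule that attains, up to $\varepsilon$, the best bound provable with $K$ cuts per node. It uses $\exp(O(\sqrt{dT}\,L^{5/2}))$ oracle calls and Lagrangian cuts, where $L$ is logarithmic in $d$, $K$, the number of nodes, the coefficient range and $1/\varepsilon$. If these quantities are polynomial in $d$, the rule is subexponential for all horizons $T\le d^{1-\beta}$.

## 1 Introduction

This paper asks how much a good choice of Lagrangian cuts can achieve in decomposition methods for multistage stochastic mixed-integer linear programs (MS-MILP). The methods we have in mind are nested Benders decomposition (NBD) and stochastic dual dynamic integer programming (SDDiP) [17].

### 1.1 Motivation and Prior Work

With binary state variables, SDDiP converges because Lagrangian cuts are tight and there are finitely many states [17]. The argument allows a complete enumeration of the $2^d$ states. The recent iteration bounds of Leclère [14] are polynomial in the horizon, but remain proportional to $2^d$.

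Füllner, Sun and Rebennack [11] suggest that other, possibly non-tight, cuts may lead to much faster convergence. Building on [5, 7, 10, 12], they normalize the Lagrangian dual to obtain deep, facet-defining or Pareto-optimal cuts, and they observe much better lower bounds in experiments. Bansal and Küçükyavuz [3] carry the approach over to ReLU cuts. The experiments in [11] also show that the usefulness of a cut depends on its effect in other stages, which these local criteria do not measure.

Some instances need exponentially many cuts however the cuts are chosen. The relevant question is therefore a relative one:

*If a few well-chosen Lagrangian cuts per node prove a good bound, how much work does a selection rule need to prove the same bound?*

We study this question for all selection rules at once. The closest earlier work comes from other areas.

- Cheng and Basu [8] show that particular scores for selecting cuts in branch-and-cut can lose an exponential factor.
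- Feldman et al. [9] prove $\Sigma_2^p$-hardness and black-box lower bounds for finding short inductive invariants in conjunctive normal form. Atserias and Müller [2] show that short resolution proofs are hard to find. We borrow from [2] the idea of a hard instance with a hidden shortcut. Our constructions differ because affine cuts, unlike clauses, can be averaged.
- Patel and Vempala [15] learn an intersection of $K$ halfspaces with margin $\rho$ in time $\exp(O(\sqrt{d\log(1/\rho)\log K}))$, up to polynomial factors. Their balance between the size of a sample and the number of samples underlies our square roots. Their problem corresponds to a single stage, where the validity of a halfspace can be tested directly. With several stages, the derivable cuts depend on the cuts chosen downstream.

We also use the exchange argument of Jeroslow [13], an adversary in the style of Angluin [1], and the randomized halving method of Bshouty et al. [6].

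### 1.2 Contribution

Our results are as follows.

(1) No normalization avoids exponential work. For $T\approx d/2$, there are instances on which one cut per stage is enough, while every oracle method based on nested affine cuts needs $2^{d/2-O(\log d)}$ calls or cuts (Theorem 3.3).

(2) Access to the data and a free MILP solver do not give a polynomial rule, unless the polynomial hierarchy collapses. It is $\Sigma_2^p$-hard to distinguish one cut per stage from almost complete enumeration (Theorem 3.4).

(3) For $3\le T\le d/\log^5d$, the oracle lower bound is $\exp(\Omega(\sqrt{dT/\log d}))$, again on instances where one cut per stage is enough (Theorem 3.6).

(4) There is a selection rule that matches the best $K$-cut bound, up to a prescribed error, with $\exp(O(\sqrt{dT}\,L^{5/2}))$ calls and cuts (Theorem 4.1). If the error per stage is a fixed fraction of the range of the approximations, $T$ can be removed from the exponent (Theorem 4.2).

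The instances in (1)–(3) have costs that grow like $2^T$, so that $L$ grows linearly in $T$. Hence (3) and (4) match, up to logarithmic factors in the exponent, for $T=O(\log d)$. We do not claim that they match for longer horizons. The guarantees in (4) concern the lower bound and not the quality of the induced policy.

### 1.3 Structure

Sect. 2 introduces certificates and the oracle model. Sect. 3 contains the lower bounds, Sect. 4 the selection rule, and Sect. 5 concludes. Two technical proofs are placed in Appendix A. Throughout, $\log$ is the binary logarithm.

## 2 Problem Formulation

Let $\mathcal N$ be a finite set of nodes arranged in stages $1,\dots,T$, with root $r$. A node $n$ before the last stage has children $\mathcal C(n)$ in the next stage, with transition probabilities $p_{nm}$. Nodes may share children, so both scenario trees and stagewise independent models are covered.

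Node $n$ receives a state $z$ from a known set $Z_n\subseteq\{0,1\}^d$, where $Z_r=\{0\}$, and chooses a state $x\in\{0,1\}^d$. Let $c_n(z,x)$ be the optimal value of the nodal MILP in the local variables for fixed $z$ and $x$. The value functions are

$$Q_n(z)=\min_x\Big\{c_n(z,x)+\sum_{m\in\mathcal C(n)}p_{nm}Q_m(x)\Big\},\qquad v^*=Q_r(0).$$

A triple $e=(n,z,x)$ with $z\in Z_n$ and $c_n(z,x)<\infty$ is a *transition*. There are at most $|\mathcal N|4^d$ transitions.

**Assumption 1.** *Every transition has cost in $[0,C]$ and satisfies $x\in Z_m$ for all $m\in\mathcal C(n)$. Every $z\in Z_n$ has at least one transition.*

For a family $F=(F_n)_{n\in\mathcal N}$ of real functions and a transition $e=(n,z,x)$, set

$$\Delta_F(e):=F_n(z)-c_n(z,x)-\sum_{m\in\mathcal C(n)}p_{nm}F_m(x).$$

**Definition 2.1.** *A family $F$ is a* certificate *if each $F_n$ is a maximum of finitely many affine functions, its* pieces, *and $\Delta_F(e)\le0$ for all transitions. Its* bound *is $F_r(0)$. It is a* $K$-cut certificate *if each $F_n$ is the maximum of a constant $a_n$ and at most $K$ further pieces. It has* width *at most $R$ if in addition $F_n\le a_n+R$ on $Z_n$.*

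**Lemma 2.2.** *Under Assumption 1, the following hold.*

*(i) Every certificate satisfies $F_n\le Q_n$ on $Z_n$. The zero family is a certificate, and so is the maximum of two certificates.*

*(ii) Run multi-cut NBD or SDDiP from the approximations $0$, with any Benders or Lagrangian cuts and any normalization. At any time, the cuts generated so far and the current lower bound form a certificate.*

*(iii) Let a finite list of slopes, including $0$, be given at every node. One backward pass, with one Lagrangian relaxation per slope, yields a certificate that dominates every certificate with slopes in these lists.*

*Proof.* The first claim of (i) follows by backward induction, and the others from the definition. In (ii), each cut is valid for the approximations of the children at the time of its creation, and adding cuts only raises these. In (iii), the slope $\pi$ at node $n$ receives the intercept

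$$\min_{z,x}\Big\{c_n(z,x)+\sum_{m\in\mathcal C(n)}p_{nm}F_m(x)-\pi^\top z\Big\},\tag{1}$$

which is the largest admissible one. Domination follows by backward induction. □

An *oracle algorithm* knows $\mathcal N$, the probabilities and the sets $Z_n$. It learns about costs by submitting a node $n$ and an extended real function $\varphi(z,x,c)$ that is nondecreasing in $c$. The oracle returns the lexicographically first transition at $n$ minimizing $\varphi(z,x,c_n(z,x))$, together with its cost.

Forward subproblems and the relaxations (1) are oracle calls. Hence the model contains every scheme that solves a normalized Lagrangian dual by evaluating the dual function. The algorithm may be randomized, and its other computations are free.

## 3 Limits of Cut Selection

All instances in this section are deterministic, with one node per stage. The single-cut and multi-cut versions therefore coincide. We number the nodes after the root by $1,2,\dots$, and the last node chooses only $x=0$. A transition of cost zero is called *free*.

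### 3.1 Hiding a Certificate

We start from an instance without a small certificate and raise a few of its last-stage costs.

**Lemma 3.1.** *Suppose that $I_0$ has no certificate with positive bound and at most $N_2$ pieces per node. Let $I$ be a random instance obtained by raising some finite last-stage costs to larger finite values, each individual cost being raised with probability at most $p$. Then an algorithm with at most $N_1$ oracle calls returns such a certificate for $I$ with probability at most $(N_1+1)p$.*

*Proof.* Fix the random choices of the algorithm and run it on $I_0$, stopping it if it exceeds $N_1$ calls. Mark the transitions returned by the oracle. If the output has positive bound and at most $N_2$ pieces per node, it violates a transition of $I_0$. Mark one such transition too.

With probability at least $1-(N_1+1)p$, no marked cost is raised. Since each $\varphi$ is nondecreasing in $c$, every answer then remains the first minimizer in $I$. The run on $I$ is thus the same, and it fails. □

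### 3.2 Long Horizons

Fix $k,s\ge1$ and let $d=k+1+2s$ and $T=k+2$. A state is a pair $(b,w)$ with $b=(b_0,\dots,b_k)\in\{0,1\}^{k+1}$ and $w\in\{0,1\}^{2s}$. All states are allowed after the root. Put

$$\sigma(w):=\sum_iw_i-s,\qquad W:=\{w:\sigma(w)=0\},\qquad C:=2^k(s+1).$$

For $\mathcal B\subseteq\{b:b_0=0\}$, define the instance $I(\mathcal B)$ as follows.

- At the root, moving to $(0,w)$ with $w\in W$ is free. Every other move costs $1$.
- At node $t\in\{1,\dots,k\}$, a state with $b_0=1$ may stay unchanged for free. A state with $\sigma(w)=\pm1$ may move for free to any $(b',w')$ with $w'\in W$, where $b'$ is $b$ with $b_t$ replaced by $(1+\sigma(w))/2$. Every other move costs $C$.
- At node $k+1$, the cost is $C$ if $b\in\mathcal B$ and $0$ otherwise.

**Lemma 3.2.** *Every instance $I(\mathcal B)$ has $v^*=1$.*

*(i) If $\mathcal B\ne\emptyset$, there is a $1$-cut certificate with bound $1$.*

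*(ii) If $\mathcal B=\emptyset$, every certificate with positive bound has at least $\binom{2s}{s}$ pieces at some node.*

*Proof.* A free move at the root is followed by a move of cost $C$. Paying $1$ for a state with $b_0=1$ avoids all later costs. Hence $v^*=1$.

(i) Take $a\in\mathcal B$ and let $D_t(b):=|\{i<t:b_i\ne a_i\}|$, which is affine in $b$. Define

$$F_t:=\max\big\{0,\;2^{t-1}\big(1+(2a_t-1)\sigma(w)-(s+1)D_t(b)\big)\big\}\quad(t\le k),$$

$$F_{k+1}:=\max\big\{0,\;2^k(1-D_{k+1}(b))\big\}.$$

These functions take values in $[0,C]$, so after the root only free transitions need to be checked. If $F_t>0$ at the source of a free transition with $t\le k$, then $D_t(b)=0$ and $\sigma(w)=2a_t-1$. Thus $F_t=2^t$. The target has $D_{t+1}(b')=0$ and $\sigma(w')=0$, so $F_{t+1}=2^t$ there. The function $F_{k+1}$ is positive only for $b=a$. Finally, $F_1(0,w)=1$ on $W$, which gives the bound $1$.

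(ii) Suppose that $F$ has bound $v>0$ and fewer than $|W|$ pieces per node. We show that for every $t\le k+1$ there is a vector $b$ with $F_t(b,w)\ge v$ for all $w\in W$. For $t=1$, take $b=0$.

Given such a $b$ at node $t\le k$, there are distinct $w,w'\in W$ at which the same piece $h$ is active. Choose $i$ with $w_i=1$ and $w'_i=0$, and let $\mathbf e_i$ be the $i$-th unit vector. Then

$$h(b,w-\mathbf e_i)+h(b,w'+\mathbf e_i)=h(b,w)+h(b,w')\ge2v.$$

Hence $F_t\ge v$ at a state with $\sigma=\pm1$. The free transitions from this state give the claim for $t+1$. At node $k+1$ the claim contradicts the fact that all costs are zero. □

In (i), the cut bets on one bit of $a$ per stage and doubles its value each time. A method that does not know $a$ must instead treat the points of $W$ one by one.

**Theorem 3.3.** *For all large $d$ there is a family of MS-MILPs with $d$ binary state variables, $T\le d/2+3$ stages and costs at most $2^Td$, each having $v^*=1$ and a $1$-cut certificate with bound $1$, for which the following holds. Every oracle algorithm that returns a certificate with positive bound with probability at least $1/2$ on each instance needs $2^{d/2-O(\log d)}$ oracle calls or cuts in the worst case.*

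*Proof.* Let $s=\lfloor d/4\rfloor$ and $k=d-2s-1$. Apply Lemma 3.1 with $I_0=I(\emptyset)$ and $I=I(\{a\})$, where $a$ is uniform subject to $a_0=0$. Then $p=2^{-k}$, and Lemma 3.2 allows $N_2=\binom{2s}{s}-1\ge4^s/(2s+1)-1$. The costs are computed by circuits of polynomial size, so the nodal problems are MILPs of polynomial size. □

The same construction gives a result that does not depend on an oracle model.

**Theorem 3.4.** *Fix $\beta\in(0,1)$. For explicitly given MS-MILPs with $d$ binary state variables, binary-encoded costs and $v^*=1$, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

*(a) there is a $1$-cut certificate with bound $1$;*

*(b) every certificate with positive bound has at least $2^{d-d^{\beta}}$ pieces at some node.*

*Consequently, unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm with an NP oracle finds a certificate with positive bound on all instances of type (a).*

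*Proof.* Deciding $\exists a\in\{0,1\}^k\ \forall y:\chi(a,y)$ for a Boolean formula $\chi$ is $\Sigma_2^p$-complete [16]. We may assume that $k$ is large. Let $\mathcal B=\{(0,a):\forall y\ \chi(a,y)\}$ and $s=k^{\lceil2/\beta\rceil}$. The last node is an MILP of polynomial size: it chooses $y$ as a local variable and pays $C$ if $b_0=0$ and $\chi(b_1,\dots,b_k,y)$ holds. Since $\binom{2s}{s}\ge2^{d-d^\beta}$, Lemma 3.2 gives the reduction.

An NP oracle can verify a certificate. An algorithm as described would therefore give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, which collapses the hierarchy. □

**Remark 3.5.** *The large costs serve only to keep recourse complete. If $C$ is replaced by $+\infty$, all finite costs are $0$ or $1$. The cuts in Lemma 3.2 (i) then become feasibility cuts, and the factors $2^{t-1}$ can be dropped. The proof of (ii) still applies, because the states at which a given cut either has value at least $v$ or proves infeasibility form a halfspace.*

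### 3.3 Shorter Horizons

For $T\ll d$, the construction above gives only $2^{\Omega(T)}$. A different one gives much more.

**Theorem 3.6.** *For all large $d$ and $3\le T\le d/\log^5d$ there is a family of MS-MILPs with $d$ binary state variables, $T$ stages and costs in $\{0,1,2^{T-2}\}$, each having $v^*=1$ and a $1$-cut certificate with bound $1$, width at most $2^{T-2}$ and coefficients at most $2^Td$, for which the following holds. Every oracle algorithm that returns a certificate with positive bound with probability at least $1/2$ on each instance needs*

$$\exp\big(\Omega\big(\sqrt{dT/\log d}\,\big)\big)$$

*oracle calls or cuts in the worst case.*

The proof is given in Appendix A.1. The hidden object is a set $S$ of items, and the state records which items have been deleted. In each stage, a small certificate is forced to cover a state in which a further random block of items is deleted. The number of possibilities multiplies from stage to stage, until the last stage can no longer cover them.

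## 4 A Subexponential Selection Rule

We return to general stochastic instances satisfying Assumption 1. Fix $K\ge1$ and $\Lambda\ge TC$. Let $v_K(R)$ be the best bound of a $K$-cut certificate of width at most $R$ whose coefficients have absolute value at most $\Lambda$, and let $v_K:=v_K(\infty)$.

If $Z_n=\{0,1\}^d$ for $n\ne r$, then $\Lambda=(d+1)TC$ is no restriction. Indeed, we may take $a_n\ge0$ and discard pieces that are nowhere positive. A remaining piece has the form $h(u)-\sum_iw_i|z_i-u_i|$ with $w_i\ge0$ and $0<h(u)\le TC$, where $u$ maximizes $h$ on the cube. Replacing $w_i$ by $\min\{w_i,TC\}$ does not change $F_n$ on $Z_n$.

For a tolerance $0<\delta\le\Lambda$ per stage, put

$$L:=\log(2dK|\mathcal N|\Lambda/\delta),\qquad q:=\lceil\log(2|\mathcal N|4^d)\rceil .$$

**Theorem 4.1.** *There is a randomized oracle algorithm that returns a certificate made of Lagrangian cuts whose bound is at least $v_K-2T\delta$ with probability at least $1/2$. The number of cuts and the expected number of oracle calls are*

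$$\exp\big(O\big(\sqrt{dT}\,L^{5/2}\big)\big).$$

**Theorem 4.2.** *For $\delta\le R<\infty$, the bound $v_K(R)-2T\delta$ is attained in the same sense with*

$$\operatorname{poly}(|\mathcal N|,K,d,R/\delta,L)\cdot\exp\Big(O\Big(\sqrt{q\,(R/\delta)\log(K+1)}\Big)\Big)$$

*cuts and expected oracle calls.*

Both algorithms prepare lists of slopes and finish with the backward pass of Lemma 2.2 (iii). It is therefore enough to show that some good certificate has its slopes in the lists. Note that the $2^d$ slopes in $\{\pm TC\}^d$ always give the exact value functions. We may thus assume that the claimed bounds are below $|\mathcal N|2^d$.

Throughout, $\eta:=\delta/13$ and $U:=2(d+1)\Lambda$.

### 4.1 A Pool of Candidates

Fix a target $v\in[0,\Lambda]$. A *candidate* is a family $G$ with $G_n=\max\{\ell_{n0},\dots,\ell_{nK}\}$ satisfying the following conditions.

- At the root, all pieces equal the constant $v$.
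- Elsewhere, all coefficients are multiples of $\eta/(d+1)$ in $[-2\Lambda,2\Lambda]$, the piece $\ell_{n0}$ is constant, and $G_n\le\ell_{n0}+R+\eta$ on $Z_n$.

There are $\exp(O(|\mathcal N|KdL))$ candidates, and their pieces are bounded by $U$ in absolute value on $[0,1]^d$. A transition $e$ *refutes* $G$ if $\Delta_G(e)\ge2\eta$.

If $v\le v_K(R)$, some candidate is never refuted. To obtain it, round down the coefficients of an optimal certificate, which lowers each function by at most $\eta$.

The next lemma adapts the halving method of [6].

**Lemma 4.3.** *Let $M\ge q$. With $M\cdot\operatorname{poly}(|\mathcal N|,K,d,L)$ expected oracle calls, one can find a target $v\ge v_K(R)-\delta$ and a* pool *of $M$ candidates for $v$ such that every transition refutes fewer than $q$ of them. Moreover, each node has a cheapest transition that refutes none of them.*

*Proof.* Fix $v$ and store a cheapest transition of each node. In each round, let $V$ be the set of candidates refuted by no stored transition, and report failure if $V=\emptyset$. Otherwise draw $M$ independent uniform members of $V$. At each node, one oracle call finds a transition that refutes the largest number of them. Stop if all these numbers are below $q$, and otherwise store the transitions.

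A transition that refutes less than a fraction $q/(6M)$ of $V$ refutes at least $q$ drawn members with probability at most $\binom Mq(q/6M)^q\le2^{-q}$. By a union bound, each round has probability at least $1/2$ of stopping or of reducing $|V|$ by a factor $1-q/(6M)$. The expected number of rounds is thus $O(M|\mathcal N|KdL)$.

Failure is impossible for $v\le v_K(R)$. Bisection over the multiples of $\delta$ in $[0,\Lambda]$ completes the proof. □

The members of the pool need not be certificates, and their average can have far too many pieces. We therefore work with *teams*, which are short lists $G^1,\dots,G^s$ of pool members. Repetitions count separately. For Theorem 4.2, the average over one team is enough.

*Proof of Theorem 4.2.* Comparing a transition with the cheapest one at its node shows $\Delta_G\le2\eta+2(R+\eta)\le6R$ for every pool member. Set

$$\rho=\lceil R/\eta\rceil,\qquad k=\Big\lceil\sqrt{q/(\rho\log(K+1))}\Big\rceil,\qquad M=\lceil3\rho q2^{q/k}\rceil .$$

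Draw a team of size $s=k\rho$ uniformly and independently from the pool. A given transition refutes at least $k$ members with probability at most $(3\rho q/M)^k\le2^{-q}$. With probability at least $1/2$, the team average $\bar G$ therefore satisfies $\Delta_{\bar G}\le2\eta+6R/\rho\le\delta$ on all transitions.

Subtracting $(T-t+1)\delta$ at stage $t$ gives a certificate with bound $v-T\delta$ and at most $(K+1)^s$ pieces per node. If $\rho\log(K+1)\le q$, both $M$ and $(K+1)^s$ obey the claimed bound. Otherwise complete enumeration does. □

This argument needs a team size proportional to $1/\delta$. To obtain a logarithmic dependence on $1/\delta$, we use a team only to halve an existing error.

### 4.2 Halving the Error with One Team

Fix an integer $k\ge1$. A *cap* for a team is a family of convex functions $\Gamma_n:[0,1]^d\to[-2U,2U]$ such that

$$\text{for every }y\in[0,1]^d,\text{ fewer than }k\text{ members satisfy }G^i_n(y)>\Gamma_n(y)\text{ for some }n.\tag{2}$$

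A few members may exceed the cap by a large amount. However, (2) also holds at fractional points, and this limits the total effect of such excesses. Write $u^\pm=\max\{\pm u,0\}$ and

$$\Theta:=20k\big(\lceil\log(3U/\eta)\rceil+1\big).$$

**Lemma 4.4.** *Let $u$ be a finitely supported random vector with $|u_i|\le3U$ and $\mathbb Eu_i\ge0$ for all $i$. Suppose that every finite sum of vectors from its support, with repetitions allowed, has fewer than $k$ negative entries. Then the numbers*

$$\theta_i:=\frac{\mathbb Eu_i^-}{\mathbb Eu_i^++\eta}\in[0,1]$$

*satisfy $\sum_i\theta_i\le\Theta$.*

The proof is given in Appendix A.2. From now on, teams have size

$$s:=4T\kappa,\qquad\text{where }\kappa:=3k+\Theta .$$

The *team slopes* at node $n$ are the slopes of all functions $\sum_i\lambda_i\ell_i$, where $\ell_i$ is a piece of $G^i_n$ and $\lambda_i\in[0,1]$ is a multiple of $\eta/(2sU)$.

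**Lemma 4.5.** *Consider a team with a cap $\Gamma$, and suppose that every transition refutes fewer than $k$ of its members. Let $F'$ be a certificate with $F'_n\ge\Gamma_n-E$ on $Z_n$ for all $n$, where $E\ge0$. Then adding pieces with team slopes to $F'$ gives a certificate $F$ with*

$$F_n\ge\min_iG^i_n-4T\eta-E/2\qquad\text{on }Z_n\text{ for all }n.$$

*Proof.* Put $s_t=s-(t-1)\kappa$ and $\varepsilon_t=(T-t+1)(4\eta+2\kappa E/s)$. For a node $n$ of stage $t$, let $A_n(z)$ be the mean of the $s_t$ largest numbers among $\min\{G^i_n(z),\Gamma_n(z)\}$, $i=1,\dots,s$. By (2), $A_n\ge\min_iG_n^i$. Since $\varepsilon_1=4T\eta+E/2$, it suffices to construct $F$ backward so that

$$F_n\ge F'_n\quad\text{and}\quad F_n\ge A_n-\varepsilon_t\qquad\text{on }Z_n.\tag{3}$$

Suppose this has been done for the children of $n$, and let

$$B_n(z):=\min_x\Big\{c_n(z,x)+\sum_{m\in\mathcal C(n)}p_{nm}F_m(x)\Big\}.$$

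Then $B_n\ge F'_n\ge\Gamma_n-E$ on $Z_n$, and any affine function below $B_n$ may be added to $F'_n$.

Fix a set $I$ of $s_t$ members and a piece $\ell_i$ of $G^i_n$ for each $i\in I$. Let $s'=s_t-k\ge s/2$, and let $\psi(y)$ be the mean of the $s'$ smallest values $\ell_i(y)$, $i\in I$.

*Step 1.* We show that every random state $z\in Z_n$ with mean $y$ satisfies

$$\psi(y)\le\mathbb EB_n(z)+\varepsilon',\qquad\varepsilon':=\varepsilon_{t+1}+3\eta+2(\kappa-k)E/s.\tag{4}$$

By (2), there is $I_0\subseteq I$ of size $s'$ with $\ell_i(y)\le\Gamma_n(y)$ for $i\in I_0$. For these $i$, put $u_i=\Gamma_n(z)-\ell_i(z)$. Convexity gives $\mathbb Eu_i\ge0$. If a sum of realizations of $u$ has a negative $i$-th entry, then $\ell_i>\Gamma_n$ at the mean of the corresponding states, again by convexity. By (2), Lemma 4.4 applies and gives

$$\ell_i(y)=\mathbb E\Gamma_n(z)-\mathbb Eu_i^++\mathbb Eu_i^-\le\mathbb E\big[\Gamma_n(z)-(1-\theta_i)u_i^+\big]+\eta.\tag{5}$$

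Now fix a realization $z$ and a minimizer $x$ for $B_n(z)$. Set $\lambda_i=0$ if member $i$ is refuted by $(n,z,x)$ or exceeds the cap at $x$ for some node. Set $\lambda_i=1-\theta_i$ for the other $i\in I_0$. The total weight satisfies

$$\bar\lambda:=\sum_{i\in I_0}\lambda_i\ge s'-\Theta-2k=s_{t+1}.$$

The weights $\lambda_i/\bar\lambda$ sum to one, are at most $1/s_{t+1}$, and are supported on unrefuted members that do not exceed the cap at $x$. Therefore

$$\frac1{\bar\lambda}\sum_i\lambda_i\ell_i(z)\le2\eta+c_n(z,x)+\sum_mp_{nm}A_m(x)\le B_n(z)+2\eta+\varepsilon_{t+1}.$$

Using $s'-\bar\lambda\le\kappa-k$ and $\Gamma_n\le B_n+E$, we obtain

$$\begin{aligned}\sum_{i\in I_0}\big[\Gamma_n(z)-(1-\theta_i)u_i^+\big]&\le(s'-\bar\lambda)\Gamma_n(z)+\sum_i\lambda_i\ell_i(z)\\&\le s'\big(B_n(z)+2\eta+\varepsilon_{t+1}\big)+(\kappa-k)E.\end{aligned}$$

Since $\psi(y)$ is at most the mean of $\ell_i(y)$ over $I_0$, this and (5) give (4).

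*Step 2.* The function $\psi$ is the minimum of $\sum_{i\in I}\lambda_i\ell_i$ over all probability vectors $\lambda$ with entries at most $1/s'$. By (4) and the minimax theorem, one such combination $h$ satisfies $\psi\le h\le B_n+\varepsilon'$ on $Z_n$. Rounding its weights changes $h$ by at most $\eta/2$. Hence there is an affine function with a team slope that lies between $\psi-\varepsilon'-\eta$ and $B_n$ on $Z_n$. Let $F_n$ be the maximum of $F'_n$ and these functions, for all choices of $I$ and of the pieces.

*Step 3.* Given $z\in Z_n$, let $I$ consist of the members that define $A_n(z)$, and choose pieces active at $z$. Then

$$s_tA_n(z)\le s'\psi(z)+k\Gamma_n(z)\le s'\big(F_n(z)+\varepsilon'+\eta\big)+k\big(F_n(z)+E\big).$$

Thus $A_n(z)\le F_n(z)+\varepsilon'+\eta+2kE/s=F_n(z)+\varepsilon_t$, which is (3). □

### 4.3 Constructing Caps

To apply Lemma 4.5 recursively, we need caps that are built from few averages of the pool. Let $\mu$ be the uniform distribution on the pool and let $\gamma\in(0,1)$. A *weighting of level $j$* is a probability vector $\nu\le\gamma^{-j}\mu$ on the pool. Let $Y\subseteq[0,1]^d$ be a grid of size $\exp(O(dL))$ such that every point of the cube is within $\ell^1$-distance $\eta/(2\Lambda)$ of $Y$.

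**Lemma 4.6.** *Draw a team independently from a weighting $\nu$ of level $j$. By linear programming, one can compute a set $\mathcal W$ of at most $k(s|\mathcal N|(K+1))^k$ weightings of level $j+1$ with the following property. With probability at least*

$$1-|Y|\big(s|\mathcal N|(K+1)\gamma\big)^k,$$

*the team has a cap satisfying $\Gamma_n\le2\eta+\max_{\nu'\in\mathcal W}\mathbb E_{\nu'}G_n$ for all $n$.*

*Proof.* Let $H_{nl}(y)$ be the maximum of $\mathbb E_{\nu'}\ell_{nl}(y)$ over all weightings $\nu'$ of level $j+1$. For fixed $y$, the event $\ell_{nl}(y)>H_{nl}(y)$ has $\nu$-probability below $\gamma$. Otherwise, conditioning $\nu$ on it would give a weighting of level $j+1$ with a larger mean.

A union bound shows that, with the stated probability, at every $y\in Y$ fewer than $k$ members have a piece with $\ell^i_{nl}(y)>H_{nl}(y)$. Assume this event. All functions involved are $2\Lambda$-Lipschitz in the $\ell^1$-norm. Hence at every $y\in[0,1]^d$, fewer than $k$ members have a piece with $\ell^i_{nl}(y)>H_{nl}(y)+2\eta$.

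Consider any list of triples $(i_a,n_a,l_a)$, $a=1,\dots,k$, with distinct members $i_a$. We have just shown that

$$\max_{y\in[0,1]^d}\ \min_{\lambda,\nu_1,\dots,\nu_k}\ \sum_a\lambda_a\big(\ell^{i_a}_{n_al_a}(y)-\mathbb E_{\nu_a}\ell_{n_al_a}(y)\big)\le2\eta,$$

where $\lambda$ is a probability vector and the $\nu_a$ have level $j+1$. The expression is affine in $y$ and linear in the vectors $\lambda_a\nu_a$, which range over a polytope. By the minimax theorem, one choice of $\lambda,\nu_1,\dots,\nu_k$ works for all $y$. An optimal choice solves a linear program, and it can be computed whether or not the event holds. Put $h_a=\mathbb E_{\nu_a}\ell_{n_al_a}$. Then

$$\text{for every }y\in[0,1]^d\text{ there is an }a\text{ with }\ell^{i_a}_{n_al_a}(y)\le h_a(y)+2\eta.\tag{6}$$

Let $\mathcal W$ contain the weightings $\nu_a$ from all lists. Let $\Gamma_n$ be $2\eta$ plus the maximum of all $h_a$ with $n_a=n$, again over all lists. This function is convex and obeys the claimed upper bound. If $k$ members exceeded $\Gamma$ at some $y$, their offending pieces would form a list contradicting (6). Hence (2) holds. □

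### 4.4 Proof of Theorem 4.1

If $TL>d$, complete enumeration meets the claimed bound. So let $TL\le d$.

*Parameters.* Choose

$$k=\big\lceil\sqrt{d/(TL)}\big\rceil,\qquad J=\lceil\log(U/\eta)\rceil,\qquad\alpha=\frac{\eta}{2U+\eta}.$$

Then $s=O(\sqrt{dTL})=O(d)$, and both $J$ and $\log(1/\alpha)$ are $O(L)$. Choose $\gamma$ so that

$$|\mathcal N|4^d(s\gamma)^k+|Y|\big(s|\mathcal N|(K+1)\gamma\big)^k\le\alpha^s/2.\tag{7}$$

This is possible with $\log(1/\gamma)=O(dL/k)=O(\sqrt{dT}\,L^{3/2})$. Apply Lemma 4.3 with $R=\infty$ and $M=\lceil q\gamma^{-J-1}\rceil$. Under any weighting of level at most $J$, a given transition then refutes a random member with probability at most $\gamma$.

*The rule.* Start with the zero slope at every node, and process $\mu$ at level $0$. To process a weighting at level $j<J$, draw $P=\lceil\exp(c_0sL)\rceil$ independent teams from it, where $c_0$ is a large absolute constant. For each team, add its team slopes to the lists, and process all weightings from Lemma 4.6 at level $j+1$. Nothing is done at level $J$. Finally, run the backward pass.

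*Size.* Each team contributes $\exp(O(sL))$ slopes and $\exp(O(kL))$ weightings. In total there are $\exp(O(JsL))=\exp(O(\sqrt{dT}\,L^{5/2}))$ weightings and slopes. The same bound holds for $M$, and hence for the expected number of oracle calls.

*A good event.* Fix a weighting $\nu$ processed at a level below $J$, a node $n$ and a state $z\in Z_n$. Since $|G_n(z)|\le U$, a member drawn from $\nu$ satisfies $G_n(z)\ge\mathbb E_\nu G_n(z)-\eta$ with probability at least $\alpha$. By (7), a team has the following three properties with probability at least $\alpha^s/2$:

- every member satisfies $G_n^i(z)\ge\mathbb E_\nu G_n(z)-\eta$;
- every transition refutes fewer than $k$ members;
- it has a cap as in Lemma 4.6.

None of the $P$ teams has them with probability at most $\exp(-P\alpha^s/2)$. There are at most $|\mathcal N|2^d\exp(O(Jc_0sL))$ triples $(\nu,n,z)$. For large $c_0$, with probability at least $1/2$, every triple has such a team. Assume this event.

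*The bound.* Define $E_J=U$ and $E_j=E_{j+1}/2+6T\eta$. We claim that for every weighting $\nu$ processed at level $j$, some certificate with slopes in the lists satisfies

$$F_n\ge\mathbb E_\nu G_n-E_j\qquad\text{on }Z_n\text{ for all }n.\tag{8}$$

For $j=J$, take the zero certificate. For $j<J$, consider a team drawn from $\nu$ that has the last two properties. Let $F'$ be the maximum of the certificates (8) for its weightings of level $j+1$. Then $F'_n\ge\Gamma_n-E_{j+1}-2\eta$. Lemma 4.5 gives a certificate with

$$F_n\ge\min_iG_n^i-4T\eta-\eta-E_{j+1}/2.$$

Take the maximum over all such teams. The good event and the first property give (8).

Finally, $E_0\le2^{-J}U+12T\eta\le T\delta$. At the root, (8) for $\mu$ gives a bound of at least $v-T\delta\ge v_K-2T\delta$. □

**Remark 4.7.** *For explicitly given rational MILPs, the oracle calls in Lemma 4.3 are nodal MILPs with one additional binary variable per member and piece. Uniform witnesses of any NP relation can be generated in expected polynomial time with an NP oracle [4], and this implements the sampling from $V$. For finite $R$, this step requires that linear functions can be maximized over $Z_n$ in polynomial time. With an MILP solver as the NP oracle, both algorithms thus run in time polynomial in the input length and the stated bounds. We do not propose them as practical methods.*

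## 5 Conclusion

The hope expressed in [11] is that well-chosen non-tight cuts avoid the enumeration of the binary states. For lower bounds, Theorem 4.1 confirms it when a polynomial number of cuts suffices, the model size, coefficient range and inverse accuracy are polynomial in $d$, and $T\le d^{1-\beta}$. In general it fails. One cut per stage may close the gap while every oracle rule needs $2^{\Omega(d)}$ calls or cuts, and even three stages with costs in $\{0,1,2\}$ exclude a polynomial oracle rule.

The main open case is a long horizon with polynomially bounded data. There the optimal exponent lies between $\sqrt d$ and $\sqrt{dT}$, up to logarithmic factors.

## A Proofs

### A.1 Proof of Theorem 3.6

Let $\tau=T-2$, $N=\lfloor d/(4\log d)\rfloor$, $k=\lceil\sqrt{N\tau}\rceil$ and $B=\sqrt{N\tau}/80$. Choose powers of two $M\in[2k,4k)$ and $M'\in[N,2N)$. For large $d$ we have $\tau\le N/\log^3N$, and therefore

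$$6B\le\frac N{20},\qquad\frac{N}{10M}\ge\frac B\tau\ge\ln(2M).\tag{9}$$

**States.** Each item $i\in[N]$ has two counters $X_i,Y_i$, stored in binary.

At node $t\le\tau$, a state consists of the indicator vector of a set $D\subseteq[N]$ of deleted items and of counters in $\{0,\dots,M-1\}$ with $X_i-Y_i\in\{0,1,1-M\}$. Let $W_t(D)$ be the set of states with deleted set $D$ and $X=Y$.

At node $\tau+1$, a state consists of counters in $\{0,\dots,M'-1\}$ with $X_i\le Y_i$. Item $i$ is *strict* if $X_i<Y_i$. Let $W_{\tau+1}(D)$ be the set of states with $(X_i,Y_i)=(0,M'-1)$ for $i\in D$ and $X_i=Y_i$ otherwise.

Each state uses at most $d$ bits, and unused bits are fixed to zero.

**Costs.** At the root, moves to $W_1(\emptyset)$ are free and all others cost $1$. At node $t\le\tau$, moves from $(D,X,Y)$ to

$$W_{t+1}\big(D\cup\{i:X_i-Y_i=1-M\}\big)$$

are free and all others cost $2^\tau$.

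In the instance $I_0$, the last node has cost $0$ if at least $N/20$ items are strict, and cost $2^\tau$ otherwise. For a $k$-element set $S\subseteq[N]$, the instance $I_S$ raises the cost to $2^\tau$ whenever no item of $S$ is strict. For uniform $S$, each cost is raised with probability at most $(19/20)^k$. All nodal problems are MILPs of polynomial size.

**One cut per stage for $I_S$.** Define

$$F_t=\max\Big\{0,\;2^{t-1}\Big(1+\frac1k\sum_{i\in S}(X_i-Y_i)-2|S\cap D|\Big)\Big\}\quad(t\le\tau),$$

$$F_{\tau+1}=\max\Big\{0,\;2^\tau\Big(1+\sum_{i\in S}(X_i-Y_i)\Big)\Big\}.$$

On the state sets, $F_t\le2^t$ for $t\le\tau$ and $F_{\tau+1}\le2^\tau$. So after the root only free transitions need to be checked.

Suppose $F_t>0$ with $t\le\tau$. Then $S\cap D=\emptyset$. Since $M\ge2k$, no item of $S$ has $X_i-Y_i=1-M$. Every free move thus leads to a state with $F_{t+1}=2^t$. At the last node, $F_{\tau+1}=0$ whenever an item of $S$ is strict. Since $F_1=1$ on $W_1(\emptyset)$, this is a certificate with bound $1$. Paying $1$ at the root for $D=[N]$ avoids all later costs, so $v^*=1$.

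By Lemma 3.1, it remains to show that $I_0$ has no certificate with bound $v>0$ and at most $2^B$ pieces per node. Suppose that $F$ is one.

**Barycenters.** Let $\mathcal P$ contain at least a fraction $2^{-B}$ of some set $W_t(D)$. An item with $X_i=Y_i$ on $W_t(D)$ has mean bit vector $(\xi_i,\xi_i)$ on $\mathcal P$. Call it *balanced* if all entries of $\xi_i$ lie in $[1/4,3/4]$.

At most $6B$ of these items are unbalanced. Indeed, the uniform distribution on $\mathcal P$ has entropy at most $B$ below the maximum, entropy is subadditive, and a bit with mean outside $[1/4,3/4]$ has entropy below $5/6$.

Let $\omega$ denote the vector with all entries $1/2$. For a balanced item,

$$(\xi_i,\xi_i)=\tfrac12(\omega,\omega)+\tfrac12(\xi_i',\xi_i'),\tag{10}$$

where $\xi_i'=2\xi_i-\omega$ has entries in $[0,1]$. Thus $(\xi_i',\xi_i')$ is the mean of a distribution on pairs with $X_i=Y_i$.

Say that a piece $h$ of $F_{\tau+1}$ *serves* $D$ if $h\ge v$ on at least a fraction $2^{-B}$ of $W_{\tau+1}(D)$. Let $A_h$ be the union of all sets served by $h$.

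**Claim 1.** *Every piece satisfies $|A_h|\le N/2$.*

Suppose not. Choose served sets $D_1,\dots,D_N$ that cover $A_h$, allowing repetitions, and any served set $D_0$. We have $|D_0|<N/20$, because $h\le0$ at states of cost zero. Let $y^j$ be the barycenter of the part of $W_{\tau+1}(D_j)$ on which $h\ge v$, and put

$$y=\frac12y^0+\frac1{2N}\sum_{j=1}^Ny^j.$$

Then $h(y)\ge v$. Let $\mathcal G$ consist of the items in $A_h\setminus D_0$ that are balanced for $y^0$. By (9), $|\mathcal G|\ge2N/5$.

For $i\in\mathcal G$, the block of $y$ belonging to item $i$ is a convex combination of means of admissible pairs. It gives weight $1/4$ to $(\omega,\omega)$ by (10), and weight at least $1/(2N)\ge1/(4M')$ to $(\mathbf0,\mathbf1)$. Writing $\operatorname{bin}$ for the binary expansion, we have

$$M'(\omega,\omega)+(\mathbf0,\mathbf1)=\sum_{a=0}^{M'-2}\big(\operatorname{bin}(a),\operatorname{bin}(a+1)\big)+(\mathbf0,\mathbf0)+(\mathbf1,\mathbf1).$$

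Divide this identity by $4M'$ and substitute it. The block is then the mean of a distribution on admissible pairs under which $i$ is strict with probability at least $(M'-1)/(4M')\ge1/5$.

Split $\mathcal G$ into five groups of almost equal size. Couple the distributions of the items so that all items of one uniformly chosen group are strict. Items outside $\mathcal G$ follow any distribution on admissible pairs with the correct mean. The resulting random state has mean $y$ and always has at least $\lfloor2N/25\rfloor\ge N/20$ strict items. Its cost is zero, so $h(y)\le0$, a contradiction.

**Claim 2.** *Let $t\le\tau$, let $F_t\ge v$ on $W_t(D)$, and let $\mathcal A$ be a family of sets of size at most $N/2$. Then there is a set $D'$ such that $F_{t+1}\ge v$ on $W_{t+1}(D\cup D')$ and at most $\exp(-B/\tau)|\mathcal A|$ members of $\mathcal A$ contain $D'$.*

Some piece $h$ satisfies $h\ge v$ on at least a fraction $2^{-B}$ of $W_t(D)$. Let $y$ be the barycenter of that part, and let $\mathcal G$ be its set of balanced items.

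Give each $i\in\mathcal G$ an independent uniform label $(g_i,\pi_i)\in\{0,1\}\times\mathbb Z_M$. This divides $\mathcal G$ into $2M$ classes. Since $|\mathcal G\setminus A|\ge2N/5$, a given class lies in a given $A\in\mathcal A$ with probability at most $\exp(-N/(5M))$. We can therefore fix the labels so that every class lies in at most

$$2M\exp\big(-N/(5M)\big)|\mathcal A|\le\exp(-B/\tau)|\mathcal A|$$

members of $\mathcal A$, where the inequality uses (9).

Now draw $(g,a)$ uniformly from $\{0,1\}\times\mathbb Z_M$ and form a state with deleted set $D$ as follows.

- For $i\in\mathcal G$ with $g_i=g$, set $Y_i=\pi_i+a$ and $X_i=Y_i+1$, both modulo $M$.
- For $i\in\mathcal G$ with $g_i\ne g$, draw $X_i=Y_i$ with mean bit vector $\xi_i'$.
- For $i\notin\mathcal G$, draw $X_i=Y_i$ with mean bit vector $\xi_i$.

By (10), this state has mean $y$, so $h\ge v$ at some realization. In that realization, the set $D'=\{i:X_i-Y_i=1-M\}$ is one of the classes. The free transitions from this state prove the claim.

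**Conclusion.** We have $F_1\ge v$ on $W_1(\emptyset)$. Apply Claim 2 at the nodes $1,\dots,\tau$, each time to the family of those sets $A_h$ that contain the current deleted set. Claim 1 permits this. We obtain a set $D$ with $F_{\tau+1}\ge v$ on $W_{\tau+1}(D)$ that lies in at most $2^B\exp(-B)<1$ of the sets $A_h$. But some piece $h$ serves $D$, so $D\subseteq A_h$. This contradiction completes the proof, since $B$ and $k$ are both $\Omega(\sqrt{dT/\log d})$. □

### A.2 Proof of Lemma 4.4

Let $N$ range over $1,2,4,\dots,2^{\lceil\log(3U/\eta)\rceil}$. Let $\pi_{iN}$ be the probability that the sum of $N$ independent copies of $u$ has a negative $i$-th entry. By assumption, $\sum_i\pi_{iN}\le k$ for each $N$.

Fix $i$ and put $b=\mathbb Eu_i^++\eta$. Then $\mathbb Eu_i^-\le b$, so $\theta_i\le1$. Call a copy *large* if $u_i^->4Nb$, and let $q_N$ be the probability of this event. Markov's inequality gives $q_N\le1/(4N)$.

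Consider $N-1$ independent copies. With probability at least $3/4$, none is large. With probability at least $3/4$, the positive parts of their $i$-th entries sum to at most $4Nb$. If both events occur and the remaining copy is large, the total sum has a negative $i$-th entry. The $N$ positions of the large copy give disjoint events, so

$$\pi_{iN}\ge Nq_N/2.$$

Splitting the range of $u_i^-$ into $(0,4b]$ and the intervals $(4Nb,8Nb]$, we obtain

$$\mathbb Eu_i^-\le4b\,\pi_{i1}+\sum_N8Nb\,q_N\le20b\sum_N\pi_{iN}.$$

Dividing by $b$ and summing over $i$ gives $\sum_i\theta_i\le\Theta$. □

## References

[1] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[2] A. Atserias and M. Müller. Automating resolution is NP-hard. *Journal of the ACM*, 67(5), 2020.

[3] A. Bansal and S. Küçükyavuz. Normalization of ReLU dual for cut generation in stochastic mixed-integer programs. arXiv:2602.05974, 2026.

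[4] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163:510–526, 2000.

[5] R. Brandenberg and P. Stursberg. Refined cut selection for Benders decomposition: applied to network capacity expansion problems. *Mathematical Methods of Operations Research*, 94:383–412, 2021.

[6] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52:421–433, 1996.

[7] R. Chen and J. Luedtke. On generating Lagrangian cuts for two-stage stochastic integer programs. *INFORMS Journal on Computing*, 2022.

[8] H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.

[9] Y. M. Y. Feldman, N. Immerman, M. Sagiv, and S. Shoham. Complexity and information in invariant inference. *Proceedings of the ACM on Programming Languages*, 4(POPL), Article 5, 2020.

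[10] M. Fischetti, D. Salvagnin, and A. Zanette. A note on the selection of Benders' cuts. *Mathematical Programming*, 124:175–182, 2010.

[11] C. Füllner, X. A. Sun, and S. Rebennack. A new framework to generate Lagrangian cuts in multistage stochastic mixed-integer programming. Preprint.

[12] M. Hosseini and J. G. Turner. Deepest cuts for Benders decomposition. Preprint, 2021.

[13] R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

[14] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[15] S. Patel and S. S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[16] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.

[17] J. Zou, S. Ahmed, and X. A. Sun. Stochastic dual dynamic integer programming. *Mathematical Programming*, 175:461–502, 2019.
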